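# A Short Proof of the Ridgelet Sparsity of Mutilated Sobolev Functions

Claude

*Autonomous unpublished manuscript*

Let $g\in H^s(\mathbb R^d)$, $s>0$, be supported in a fixed ball, and let $f(x)=1_{\{u\cdot x>b\}}g(x)$. Candès proved that, for a suitably smooth, localized and oscillating profile, the ridgelet coefficients of $f$ belong to weak $\ell_p$, where $1/p=s/d+1/2$, with quasi-norm at most $C\|g\|_{H^s}$ uniformly in the hyperplane. We give a short, self-contained proof for all real $s>0$ and all dimensions at once. It uses no traces, induction on $s$, or interpolation. The argument rests on the fact that the cut preserves all the smoothness parallel to the hyperplane and a little of the smoothness across it. For the usual ridgelet discretization, it suffices that the profile and its first derivative decay rapidly and that the profile have at least $s+(d-1)/2$ vanishing moments. This number of moments cannot be lowered.

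**Key Words and Phrases.** Ridgelets, Sobolev spaces, hyperplane singularities, tangential smoothness, nonlinear approximation, sparsity.

**AMS subject classifications:** 41A46, 42C40, 46E35.

## 1 Introduction

### 1.1 Sparse representations of Sobolev classes

We write $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}\,dx$ and $\|g\|_{H^s}=\|(1+|\xi|)^s\hat g\|_2$. If $|\alpha|_{(n)}$ is the decreasing rearrangement of a sequence $\alpha$, its weak-$\ell_p$ quasi-norm is

$$\|\alpha\|_{w\ell_p}=\sup_{n\ge1}n^{1/p}|\alpha|_{(n)}=\sup_{\eta>0}\ \eta\,\bigl(\#\{\nu:|\alpha_\nu|>\eta\}\bigr)^{1/p}.$$

The Fourier coefficients of a periodic $H^s$ function of $d$ variables lie in $w\ell_p$ with $1/p=s/d+1/2$. Keeping the $n$ largest gives an $L_2$ error $O(n^{-s/d})$, which is the benchmark rate for Sobolev balls.

### 1.2 Singularities along hyperplanes

Let $H=1_{(0,\infty)}$. A *mutilated Sobolev function* has the form

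$$f(x)=H(u\cdot x-b)\,g(x),\qquad u\in S^{d-1},\quad b\in\mathbb R, \tag{1.1}$$

with $g\in H^s$ compactly supported. For $d\ge2$ and large $s$, the jump prevents both Fourier and wavelet series from attaining the benchmark. Candès [3, Theorem 4.1] proved that the ridgelet frames of [2] do attain it: the ridgelet coefficients $\alpha$ of $f$ obey

$$\|\alpha\|_{w\ell_p}\le C\|g\|_{H^s},\qquad 1/p=s/d+1/2. \tag{1.2}$$

(Our references to [3] follow the numbering of its preprint version.)

His proof differentiates $f$ and estimates the resulting surface distribution by the trace theorem. An induction over integer $s$ bounds $\hat f$ as a function of the angle to $u$. A second induction, with a sampling inequality on the sphere quoted from separate work, splits $\alpha$ into a regular and a singular sequence. The large terms are then counted, and real interpolation supplies the noninteger $s$.

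This is the only earlier proof of (1.2) for these frames that we know. Obermeier and Grohs [9] follow its structure for the square integrable ridgelets of Grohs [5]. They replace compact support by rapid decay and obtain the rate $n^{-s/d+\delta}$ for every $\delta>0$. Related results in the plane concern orthonormal ridgelets [4] and $\alpha$-curvelets [11].

### 1.3 Achievements and overview

We prove (1.2) in every dimension and for every $s>0$, with $C$ independent of $u$, $b$ and of $g$ supported in a fixed ball. Our hypotheses on the ridgelets, listed in section 2, follow from those of [3]. The profile needs one derivative, rapid decay together with that derivative, and at least $s+(d-1)/2$ vanishing moments.

Sections 2 and 3 contain one lemma each, and section 4 proves the theorem. Nothing from the ridgelet literature is assumed. Beyond elementary inequalities, the proof uses only Plancherel's theorem and the principal value formula for the Hilbert transform.

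### 1.4 Methodology

Let $\xi'=\xi-(\xi\cdot u)u$ be the component of $\xi$ parallel to the cut. There are three ingredients.

1. For small $a>0$, the function $(1+|\xi|)^a(1+|\xi'|)^{s-a}\hat f$ is square integrable. A Bessel inequality transfers this weight to the ridgelet coefficients.
2. A ridgelet whose ridge stays away from the cut, within the support ball, sees either $g$ or $0$, up to a rapidly decaying error.
3. At any scale $2^{-j}$, only $O(r^d)$ ridges lie within $r2^{-j}$ of the cut in both angle and position.

The first two give a weighted $\ell_2$ estimate at each scale (Proposition 4.2). The third turns it into (1.2) by Chebyshev's inequality.

The tools have earlier sources. The weight defines one of Hörmander's spaces $H_{(m,s)}$ [7, Section 2.5]. That $H$ multiplies $H^a$ for $0<a<1/2$ is classical; see Shamir [12] and Strichartz [14]. It amounts to the power-weighted inequality for the Hilbert transform of Hardy and Littlewood [6], which we reprove by Stein's argument [13]. The sampling argument in section 2 is of Plancherel–Pólya type [10]. Grohs [5] used directional weights on coefficients to describe anisotropic Sobolev norms for his frame. The division of ridges into near and far ones, the count in the third ingredient, and the balancing of cardinality against energy come from [3].

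Our contribution is to see that the first two ingredients replace the whole regular–singular decomposition and the Fourier estimates behind it.

## 2 Ridgelets

Fix $d\ge1$, $s>0$, and a ball $\Omega=\{|x|\le A\}$ with $A\ge1$. The choice $A=\sqrt d$ covers the cube $[-1,1]^d$ used in [3]. Given $j_0\in\mathbb Z$ and $b_0>0$, the ridgelets are

$$\psi_{j,v,k}(x)=2^{j/2}\psi(2^jv\cdot x-kb_0),\qquad j\ge j_0,\quad v\in\Sigma_j,\quad k\in\mathbb Z, \tag{2.1}$$

and the coefficients of $F$ are $\langle F,\psi_{j,v,k}\rangle=\int F\psi_{j,v,k}$. The set $\Sigma_j\subset S^{d-1}$ is a net with spacing of order $2^{-j}$. To prove the theorem we need only the resulting packing bound

$$\#\{v\in\Sigma_j:\ \sin\angle(v,e)\le\delta\}\le C(1+2^j\delta)^{d-1},\qquad e\in S^{d-1},\quad\delta>0. \tag{2.2}$$

We make two assumptions on the profile.

- **(A1)** $\psi$ is differentiable, and $|\psi(t)|+|\psi'(t)|\le C_\gamma(1+|t|)^{-\gamma}$ for every $\gamma>0$.
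- **(A2)** $\int t^m\psi(t)\,dt=0$ for $m=0,\dots,M-1$, where $M\ge s+(d-1)/2$.

In [3], the profile is rapidly decaying together with $R$ derivatives and has vanishing moments through order $D$, where $\min(R,D)\ge s+(d-1)/2$. This implies (A1) and (A2), with $M=D+1$.

By (A1), $(1+|t|)\hat\psi(t)$ is bounded. By (A2) and Taylor's formula, $|\hat\psi(t)|\le C|t|^M$. Hence

$$(1+t^2)\,|\hat\psi(t)|^2\le C\min(1,|t|)^{2s+d-1}. \tag{2.3}$$

Constants $C$ may depend on $d$, $s$, $A$, the system (2.1), and the exponents $a,\sigma,\gamma$ introduced below. They never depend on $j$, $u$, $b$, or the function being analyzed.

Call a continuous function $w>0$ on $\mathbb R^d$ an *admissible weight* if, for all $\xi,\zeta\in\mathbb R^d$ and $t\in\mathbb R$,

$$\min(1,|t|)^s\,w(\xi)\le w(t\xi),\qquad w(\xi)\le(1+|\xi-\zeta|)^s\,w(\zeta). \tag{2.4}$$

Both $1+|\xi|$ and $1+|\xi'|$ satisfy these inequalities with exponent $1$ in place of $s$. Therefore $(1+|\xi|)^a(1+|\xi'|)^{s-a}$ is admissible for $0\le a\le s$.

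**Lemma 2.1** *Assume (2.2), (A1) and (A2). If $w$ is admissible and $F\in L_2$ is supported in $\Omega$, then for every $j\ge j_0$,*

$$\sum_{v,k}w(2^jv)^2\,|\langle F,\psi_{j,v,k}\rangle|^2\le C\,\|w\hat F\|_2^2. \tag{2.5}$$

**Proof of Lemma.** We first sum over $k$, obtaining the bound that appears as [3, (4.6)]. For fixed $v$, the coefficients are the samples $\Phi(kb_0)$ of the continuous $H^1(\mathbb R)$ function

$$\Phi(y)=2^{j/2}\int F(x)\psi(2^jv\cdot x-y)\,dx,\qquad \hat\Phi(t)=2^{j/2}\hat F(2^jtv)\,\hat\psi(-t).$$

On an interval of length $b_0$, the maximum of $|\Phi|^2$ is at most $C$ times the integral of $|\Phi|^2+|\Phi'|^2$. Summing over intervals and using Plancherel's theorem gives

$$\sum_k|\Phi(kb_0)|^2\le C\,2^j\int|\hat F(2^jtv)|^2(1+t^2)|\hat\psi(-t)|^2\,dt.$$

Multiply by $w(2^jv)^2$, apply (2.3) and the first inequality of (2.4), and put $\lambda=2^jt$. The left side of (2.5) is then at most $C\int|w\hat F|^2\,d\mu_j$, where the measure $\mu_j$ on $\mathbb R^d$ is defined by

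$$\int G\,d\mu_j=\sum_{v\in\Sigma_j}\int_{\mathbb R}G(\lambda v)\min(1,2^{-j}|\lambda|)^{d-1}\,d\lambda.$$

Every unit ball has $\mu_j$-measure at most $C$. To see this, write its center as $(r-1)e$ with $r\ge1$ and $|e|=1$. A line $\mathbb Rv$ meets the ball only if $(r-1)\sin\angle(v,e)\le1$, and hence only if $\sin\angle(v,e)\le2/r$. The intersection has length at most $2$, and $|\lambda|\le r$ on it. By (2.2), the measure of the ball is at most

$$C(1+2^j/r)^{d-1}\min(1,r/2^j)^{d-1}\le C.$$

Now fix $\chi\in C_c^\infty$ equal to $1$ on $\Omega$, so that $\hat F=(2\pi)^{-d}\hat\chi*\hat F$. Put $K(\xi)=(1+|\xi|)^s|\hat\chi(\xi)|$. The second inequality of (2.4) gives $|w\hat F|\le K*|w\hat F|$, and then Cauchy–Schwarz gives $|w\hat F|^2\le C\,K*|w\hat F|^2$. Thus

$$\int|w\hat F|^2\,d\mu_j\le C\int|w\hat F|^2(\zeta)\left(\int K(\xi-\zeta)\,d\mu_j(\xi)\right)d\zeta.$$

The inner integral is bounded uniformly in $j$ and $\zeta$, because $K$ decays rapidly and unit balls have bounded measure. ∎

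## 3 Localization of the Fourier transform

The next lemma is all we need to know about $\hat f$.

**Lemma 3.1** *Let $0<a<1/2$ with $a\le s$, and put*

$$w(\xi)=(1+|\xi|)^a(1+|\xi'|)^{s-a}. \tag{3.1}$$

*If $g\in H^s(\mathbb R^d)$ and $f$ is given by (1.1), then $\|w\hat f\|_2\le C\|g\|_{H^s}$.*

**Proof of Lemma.** We begin in one variable. The operator $P:\hat h\mapsto\widehat{Hh}$ is a contraction on $L_2(\mathbb R)$, by Plancherel's theorem. It is given almost everywhere by the Hilbert transform formula

$$P\phi(\omega)=\frac12\phi(\omega)+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{\phi(\lambda)}{\omega-\lambda}\,d\lambda.$$

Suppose that $\phi$ and $\phi_a(\lambda)=|\lambda|^a\phi(\lambda)$ both lie in $L_2$. Apply the formula to each and substitute $\lambda=t\omega$ to get

$$\bigl||\omega|^aP\phi(\omega)-P\phi_a(\omega)\bigr|\le\frac1{2\pi}\int\left|\frac{|t|^{-a}-1}{1-t}\right||\phi_a(t\omega)|\,dt.$$

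Minkowski's integral inequality now yields

$$\bigl\||\omega|^aP\phi\bigr\|_2\le\left(1+\frac1{2\pi}\int\left|\frac{|t|^{-a}-1}{1-t}\right|\frac{dt}{|t|^{1/2}}\right)\|\phi_a\|_2\le C\|\phi_a\|_2. \tag{3.2}$$

The integral converges because its integrand is $O(|t|^{-a-1/2})$ near $0$, bounded near $1$, and $O(|t|^{-3/2})$ at infinity.

In $\mathbb R^d$, a rigid motion reduces the lemma to $f=H(x_1)g$. Multiplication by $H(x_1)$ commutes with the Fourier transform in the other variables, so $\hat f(\cdot,\xi')=P[\hat g(\cdot,\xi')]$ for almost every $\xi'$. Moreover,

$$w(\xi)\le(1+|\xi'|)^s+|\xi_1|^a(1+|\xi'|)^{s-a}\le2(1+|\xi|)^s.$$

For fixed $\xi'$, use $\|P\|\le1$ for the first summand and (3.2) for the second. This gives

$$\int|w\hat f|^2\,d\xi_1\le C\int(1+|\xi|)^{2s}|\hat g|^2\,d\xi_1.$$

Integration in $\xi'$ finishes the proof. ∎

## 4 Main result

**Theorem 4.1** *Let $d\ge1$ and $s>0$, and let the ridgelets (2.1) satisfy (2.2), (A1) and (A2). Let $g\in H^s(\mathbb R^d)$ be supported in $\Omega$, and let $f$ be given by (1.1). Then the coefficients $\alpha_{j,v,k}=\langle f,\psi_{j,v,k}\rangle$ obey*

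$$\|\alpha\|_{w\ell_p}\le C\|g\|_{H^s},\qquad 1/p=s/d+1/2,$$

*with $C$ independent of $g$, $u$ and $b$.*

**Preliminary remark.** We may assume $|b|\le A$, since replacing $b$ by the nearest point of $[-A,A]$ does not change $f$ as an element of $L_2$. To each index $(j,v,k)$ attach the numbers

$$\rho=1+2^j|v'|,\qquad \tau=kb_0-2^jb\,(v\cdot u),\qquad \Delta=\rho+|\tau|,$$

where $v'=v-(v\cdot u)u$, so that $|v'|=\sin\angle(v,u)$. In units of $2^{-j}$, $\rho$ measures the angle between the ridge and the cut, and $\tau$ measures their offset. We suppress the indices on these quantities and on the coefficients.

The condition $\Delta\le r$ is impossible for $r<1$. For $r\ge1$, it allows at most $Cr^{d-1}$ directions by (2.2), and at most $Cr$ values of $k$ for each. Thus, at every scale $j$,

$$\#\{(v,k):\Delta\le r\}\le Cr^d,\qquad r>0. \tag{4.1}$$

Summing over dyadic ranges of $\Delta$ also gives $\sum_{v,k}\Delta^{-d-1}\le C$.

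The theorem will follow from (4.1) and one estimate.

**Proposition 4.2** *Under the hypotheses of Theorem 4.1, let $|b|\le A$, $a=\min(s,1/4)$ and $\sigma\ge s-a/2$. Then, for every $j\ge j_0$,*

$$\sum_{v,k}\Delta^{2\sigma}|\alpha|^2\le C\,2^{2j(\sigma-s)}\|g\|_{H^s}^2. \tag{4.2}$$

**Proof of Proposition.** Normalize $\|g\|_{H^s}=1$, and let $\beta=\langle g,\psi_{j,v,k}\rangle$ be the coefficients of the uncut function. Apply Lemma 2.1 to $f$ with the weight (3.1), and to $g$ with the weight $(1+|\xi|)^s$. In view of Lemma 3.1,

$$\sum_{v,k}\rho^{2(s-a)}|\alpha|^2\le C\,2^{-2ja},\qquad \sum_{v,k}|\beta|^2\le C\,2^{-2js}. \tag{4.3}$$

Write the argument of the profile as

$$L(x)=2^jv\cdot x-kb_0=2^j(v\cdot u)(u\cdot x-b)+2^jv'\cdot x-\tau. \tag{4.4}$$

Let $E$ be the integral of $|g\,\psi_{j,v,k}|$ over $\{x\in\Omega:|L(x)|\ge|\tau|/2\}$. By Cauchy–Schwarz, in coordinates with one axis along $v$, and by (A1),

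$$E\le C\left(\int_{|t|\ge|\tau|/2}|\psi(t)|^2\,dt\right)^{1/2}\le C(1+|\tau|)^{-\gamma}\qquad\text{for every }\gamma>0. \tag{4.5}$$

We claim that each index satisfies at least one of the following:

- **(i)** $|\tau|\le2A\rho$;
- **(ii)** $|\tau|\le4A\,2^j$ and $|\alpha|\le2|\beta|$;
- **(iii)** $|\tau|>2A\rho$ and $|\alpha|\le2E$.

Suppose that (i) fails, and consider first $|\tau|>4A\,2^j$. On $\Omega$ we have $|L+\tau|=2^j|v\cdot(x-bu)|\le2A\,2^j<|\tau|/2$. Hence $|L|\ge|\tau|/2$ throughout $\Omega$, so $|\alpha|\le E$ and (iii) holds.

Consider next $|\tau|\le4A\,2^j$. Since (i) fails, $|2^jv'\cdot x|\le A\rho<|\tau|/2$ on $\Omega$. On one of the two sides of the cut, the term $2^j(v\cdot u)(u\cdot x-b)$ in (4.4) is zero or has the sign of $-\tau$. On that part of $\Omega$, therefore, $|L|\ge|\tau|/2$. The integral of $g\,\psi_{j,v,k}$ over that part is either $\alpha$ or $\beta-\alpha$, and its modulus is at most $E$. In both cases $|\alpha|\le|\beta|+E$, so (ii) or (iii) holds. This proves the claim.

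We now bound the contribution of each class to (4.2). Note that $\rho\le C2^j$, because $j\ge j_0$.

In class (i), $\Delta\le C\rho$. Since $\sigma-s+a>0$, we have

$$\Delta^{2\sigma}\le C\,2^{2j(\sigma-s+a)}\rho^{2(s-a)},$$

and the first inequality of (4.3) gives the required bound.

In class (ii), $\Delta^{2\sigma}|\alpha|^2\le C\,2^{2j\sigma}|\beta|^2$, and the second inequality of (4.3) gives the required bound.

In class (iii), $\Delta\le2|\tau|$, so (4.5) gives $|\alpha|\le C\Delta^{-2\sigma-d-1}$. Also $|\alpha|\le C2^{-ja}$ by (4.3). Multiplying these two bounds shows that the class contributes at most

$$C\,2^{-ja}\sum_{v,k}\Delta^{-d-1}\le C\,2^{-ja}\le C\,2^{2j(\sigma-s)},$$

where the last step uses $2(\sigma-s)\ge-a$ and $j\ge j_0$. ∎

**Proof of Theorem 4.1.** Normalize $\|g\|_{H^s}=1$. Given $\eta>0$, define $N>0$ by $\eta=N^{-s-d/2}$, so that $N^d=\eta^{-p}$. Let $n_j$ be the number of coefficients at scale $j$ with $|\alpha|>\eta$.

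Count the indices with $\Delta\le r$ by (4.1), and the others by (4.2) and Chebyshev's inequality. For every $r>0$ and $\sigma=s\pm a/2$, this gives

$$n_j\le C\left(r^d+N^{2s+d}\,2^{2j(\sigma-s)}\,r^{-2\sigma}\right).$$

The two terms are equal when $r=N(2^j/N)^\kappa$, where $\kappa=2(\sigma-s)/(d+2\sigma)$. Hence

$$n_j\le C\,N^d\,(2^j/N)^{d\kappa}.$$

For $2^j\le N$ take $\sigma=s+a/2$, which makes $\kappa$ positive. For $2^j>N$ take $\sigma=s-a/2$, which makes $\kappa$ negative. Summing the two geometric series gives $\sum_jn_j\le CN^d=C\eta^{-p}$, as required. ∎

**Remark.** Candès notes after his proof that $w\ell_p$ can be replaced by the smaller Lorentz space $\ell_{p,2}$. His interpolation step recovers this refinement from Theorem 4.1 whenever $M>s+(d-1)/2$, and so under the hypotheses of [3].

Choose $0<s_0<s<s_1\le M-(d-1)/2$ with $s=(s_0+s_1)/2$, and put $1/p_i=s_i/d+1/2$. Let $\chi$ be as in section 2. Theorem 4.1, applied to a larger ball, shows that the map taking $h$ to the coefficients of $H(u\cdot x-b)\chi h$ is bounded from $H^{s_i}(\mathbb R^d)$ to $w\ell_{p_i}$, uniformly in $u$ and $b$. The real interpolation identities

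$$(H^{s_0},H^{s_1})_{1/2,2}=H^s,\qquad (w\ell_{p_0},w\ell_{p_1})_{1/2,2}=\ell_{p,2}$$

(see [1, Sections 3.11, 5.3 and 5.4]) then give

$$\sum_{n\ge1}n^{2s/d}|\alpha|_{(n)}^2\le C\|g\|_{H^s}^2.$$

### 4.1 Finite approximations

The frame property has not been used so far. It enters when we pass from sparsity to approximation, which is done as in [3, Corollary 4.3].

**Corollary 4.3** *Assume (2.2), (A1) and (A2), and suppose that (2.1) is a frame for $L_2(Q)$, where $Q\subset\Omega$ is a cube. Let $f=g_0+H(u\cdot x-b)g_1$, with $g_0,g_1\in H^s(\mathbb R^d)$ supported in $Q$. Form $f_n$ by keeping the $n$ largest coefficients in the canonical dual frame expansion $f=\sum_\nu\alpha_\nu\tilde\psi_\nu$. Then*

$$\|f-f_n\|_{L_2(Q)}\le C\,n^{-s/d}\max_{i=0,1}\|g_i\|_{H^s}.$$

**Proof of Corollary.** Theorem 4.1 applies to both summands of $f$, the first being the case $b=-A$. Synthesis with the dual frame is bounded from $\ell_2$ to $L_2(Q)$. Therefore

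$$\|f-f_n\|_{L_2(Q)}^2\le C\sum_{m>n}|\alpha|_{(m)}^2\le C\,n^{1-2/p}\max_i\|g_i\|_{H^s}^2,$$

and $1-2/p=-2s/d$. ∎

### 4.2 Optimality of the moment condition

Assume (A1) and $\#\Sigma_j\ge c\,2^{j(d-1)}$ for some $c>0$, as holds for the usual nets. We show that (A2) is then necessary for the conclusion of Theorem 4.1.

Let $M$ be the order of the first nonzero moment of $\psi$; if there is none, (A2) already holds. Take $b=-A$ and a nonzero, nonnegative, radial $g\in C_c^\infty$ supported in $\Omega$, so that $f=g$. The integral $G(y)$ of $g$ over $\{v\cdot x=y\}$ is a nonzero $C_c^\infty$ function that does not depend on $v$. By Taylor's formula, uniformly in $v$ and $k$,

$$\alpha_{j,v,k}=2^{-j/2}\int G\bigl(2^{-j}(kb_0+t)\bigr)\psi(t)\,dt=2^{-j(M+1/2)}\left(c_MG^{(M)}(2^{-j}kb_0)+O(2^{-j})\right),$$

with $c_M\ne0$. The function $|G^{(M)}|$ is bounded away from zero on some interval. So there is $c'>0$ such that, for all large $j$, at least $c'2^{jd}$ coefficients exceed $c'2^{-j(M+1/2)}$ in modulus. Membership in $w\ell_p$ forces $M+1/2\ge d/p$, that is, $M\ge s+(d-1)/2$.

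## 5 Discussion

### 5.1 Smoothness along and across the cut

The theorem needs very little smoothness across the hyperplane. The value $1/4$ in Proposition 4.2 could be replaced by any number in $(0,1/2)$. Its purpose is to allow an exponent $\sigma$ slightly below $s$, which makes the sum over fine scales converge. The exact decay of $\hat f$ in the normal direction, which the trace analysis in [3] captures, does not affect the exponent $p$.

Estimate (4.2) is the ordinary Sobolev bound $\sum_{v,k}|\beta|^2\le C2^{-2js}\|g\|_{H^s}^2$, with each coefficient discounted by the factor $(2^{-j}\Delta)^\sigma$. It resembles the two-microlocal conditions on wavelet coefficients near a point [8], with a distance between hyperplanes in place of the distance between points.

### 5.2 Limitations

Our argument bypasses the angle-by-angle Fourier estimate [3, Theorem 3.1] and does not reprove it. We have not treated the companion result for orthonormal ridgelets [3, Theorem 5.1] or the frames of [5, 9]. Flatness of the cut is used both in Lemma 3.1 and in (4.4). For curved cuts the conclusion fails in general [3, Section 6.2].
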